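\documentclass[runningheads,a4paper]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\OPT}{\mathcal{OPT}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\mainmatter

\title{Ordinal Scheduling on Machines with Capacity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
In scheduling with capacity constraints, jobs are assigned to $k$ identical machines so that machine $i$ receives at most $m_i$ jobs and the makespan is minimized. We ask how well this can be done if only the order of the job lengths is known. We present a polynomial-time algorithm that builds a schedule from this order and the capacities alone, and has approximation ratio $e=2.718\ldots$ for all lengths consistent with the order. No smaller constant holds for all $k$ and all capacities, even with randomization. The same schedule is an $e$-approximation for every symmetric norm of the loads. If the machines also have arbitrary speeds, the best makespan ratio obtainable from the order, in the worst case over speeds and capacities, is $\Theta(\sqrt{\log k})$.
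\end{abstract}

\section{Introduction}

An instance of the Scheduling Machines with Capacity Constraints problem (SMCC) consists of $k$ identical machines with capacities $m_1,\dots,m_k$ and at most $\sum_i m_i$ jobs with non-negative lengths. A schedule places at most $m_i$ jobs on machine $i$, and the largest load is to be minimized. We study the problem when the scheduler is told only which job is the longest, which is the second longest, and so on.

With known lengths, SMCC is well understood. Zhang, Wang, Liu and Liu \cite{ZWLL} obtained ratio $3$ by iteratively rounding a linear program. Saha and Srinivasan \cite{SS} obtained ratio $2$, even for unrelated machines. Kellerer and Kotov \cite{KK} gave a $3/2$-approximation for SMCC, and Chen, Jansen, Luo and Zhang \cite{CJLZ} gave an \emph{efficient polynomial-time approximation scheme}.

Our question comes from the algorithm of \cite{ZWLL}. Two of its three rounding steps choose an assignment without using the values of the lengths: one gives the longest remaining job to a machine with a single free place, and the other hands out jobs arbitrarily, at most two per machine. Are the values needed at all? The crew scheduling application in \cite{ZWLL} suggests the same question. The number of rotations that each crew may fly is fixed by contract, while flying hours vary, and one would like a roster that stays good as long as the ranking of the rotations does not change.

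Algorithms that see only the order are called \emph{ordinal}. Without capacities, Liu, Sidney and van Vliet \cite{LSV} proved an upper bound of $5/3$ and a lower bound of $3/2$ for many machines. Feige and Huang \cite{FH} improved the upper bound to $8/5$ in the language of picking sequences; see also \cite{OPS}. Tan and He \cite{TH} treated two machines with speeds. The closest work to ours is by Epstein, Lassota, Levin, Maack and Rohwedder \cite{ELLMR}, who assume that \emph{all capacities are equal}. In that case round robin has ratio $2$, and they achieve $81/41$. We know of no earlier ordinal guarantee for unequal capacities. They change the problem considerably: we will see that round robin can then lose a factor of $\ln k$.

Our method starts from the work of Bar-Noy, Freund and Naor \cite{BFN} on online load balancing when each job may use only a prefix of the machines. They proved that the optimal ratio for fractional jobs is $e$, and obtained $e+1$ for indivisible jobs of arbitrary lengths. Rapidly decreasing capacities imitate such a hierarchy. We borrow their harmonic density, and our lower bound is an ordinal counterpart of theirs. Two difficulties are new. The harmonic distribution can exceed the capacities, and we cannot afford the additive loss of one job in rounding. We show that enough room for all jobs remains even after every machine's share has been rounded \emph{down} and cut off at its capacity.

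In this paper, we prove that $e$ is the best constant ratio of an ordinal algorithm for SMCC. Our algorithm is deterministic, and its guarantee holds for all symmetric norms of the loads at once. The matching lower bound is for the makespan as $k\to\infty$, and covers randomized algorithms. As a by-product, we get an online algorithm with ratio arbitrarily close to $e$ and a constant migration factor. We also replace the common bound on the loads by a separate bound for each machine, as in the \emph{upper bounding vector} of \cite{ZWLL}. This amounts to giving the machines speeds, and we prove that the best ordinal ratio then becomes $\Theta(\sqrt{\log k})$.

Section \ref{preliminary} fixes the model. Section \ref{techniques} introduces a matrix of credits and proves the covering theorem behind our algorithm. Section \ref{algorithm} presents and analyzes the algorithm, $OCA$. Section \ref{lower} gives the lower bound, and Section \ref{speeds} deals with speeds.

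\section{Preliminary}\label{preliminary}

We number the machines so that $m_1\ge\dots\ge m_k\ge1$. After adding jobs of length zero, there are exactly $M=\sum_i m_i$ jobs, with lengths
\[
t_1\ge t_2\ge\dots\ge t_M\ge t_{M+1}:=0 .
\]
Our algorithms run in time polynomial in $M$. This is polynomial in the original input, since capacities larger than the original number of jobs can first be reduced to that number.

A \emph{schedule} is a map $\sigma:\{1,\dots,M\}\to\{1,\dots,k\}$ that sends $m_i$ jobs to machine $i$. We write $\ell_i$ for the load of machine $i$ and $c_i(n)$ for the number of jobs among $1,\dots,n$ that it receives. The minimum makespan for the lengths $t$, over all schedules with the same capacities, is $\OPT$.

\begin{definition}
An \emph{ordinal schedule} is a schedule chosen independently of $t$. It has \emph{ratio} $\rho$ if its makespan is at most $\rho\,\OPT$ for every non-increasing $t\ge0$. For a randomized ordinal schedule, the expected makespan is used.
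\end{definition}

Following \cite{ZWLL}, we call $b=(b_1,\dots,b_k)$ a \emph{feasible upper bounding vector} if the following relaxation has a solution:
\begin{equation}\label{lp}
\begin{array}{rl@{\qquad}l}
\sum_{j} x_{ij}t_j&\le b_i&1\le i\le k\\
\sum_{j} x_{ij}&\le m_i&1\le i\le k\\
\sum_{i} x_{ij}&=1&1\le j\le M\\
x_{ij}&\ge0&1\le i\le k,\ 1\le j\le M .
\end{array}
\end{equation}
The load vector of any schedule is feasible.

We write $x^+=\max\{x,0\}$ and $H_k=\sum_{p=1}^k1/p$, and $[P]$ is $1$ if $P$ holds and $0$ otherwise. For a function $F$ on $\{1,\dots,M\}$, let
\[
\langle F\rangle=\sum_{n=1}^M(t_n-t_{n+1})F(n).
\]
This operation is linear and preserves pointwise inequalities. Summation by parts shows that
\begin{equation}\label{abel}
F(n)=\alpha+\sum_{j\le n}f_j\quad\Longrightarrow\quad\langle F\rangle=\alpha t_1+\sum_jf_jt_j .
\end{equation}
In particular $\langle c_i\rangle=\ell_i$, so loads can be bounded by counting jobs.

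\section{Techniques}\label{techniques}

The \emph{block schedule} $\beta$ gives the first $m_k$ jobs to machine $k$, the next $m_{k-1}$ jobs to machine $k-1$, and so on. Its own makespan may be poor, but it provides lower bounds.

\begin{lemma}\label{block}
If $z_1\ge\dots\ge z_k\ge0$ and $b$ is a feasible upper bounding vector, then $\sum_j z_{\beta(j)}t_j\le\sum_p z_pb_p$.
\end{lemma}
\begin{proof}
Let $x$ solve \eqref{lp} and fix $n$. The numbers $\xi_p=\sum_{j\le n}x_{pj}$ satisfy $0\le\xi_p\le m_p$ and sum to $n$. Under these conditions, $\sum_pz_p\xi_p$ is minimized by filling the machines in the order $k,k-1,\dots,1$. Hence $\sum_{j\le n}z_{\beta(j)}\le\sum_{j\le n}\sum_pz_px_{pj}$ for every $n$. Now apply \eqref{abel}.
\qed
\end{proof}

For a positive integer $p$ and $x\ge0$, let $\phi_p(x)$ be the length of $[0,x]\cap[p-1,p]$. The \emph{credit matrix} has entries
\begin{equation}\label{matrix}
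a_{i0}=\int_{i-1}^i\frac{(eu-k)^+}{u}\,du,\qquad
a_{ip}=\int_{i-1}^i\frac{\phi_p(eu)}{u}\,du\qquad(1\le i,p\le k).
\end{equation}
It depends only on $k$. Since $(x-k)^++\sum_{p=1}^k\phi_p(x)=x$ and $\phi_p\ge\phi_{p+1}$,
\begin{equation}\label{rows}
a_{i0}+a_{i1}+\dots+a_{ik}=e,\qquad a_{i1}\ge\dots\ge a_{ik}\ge0 .
\end{equation}
Among the first $n$ jobs, machine $i$ will be allowed at most
\[
Y_i(n)=a_{i0}+\sum_{j\le n}a_{i,\beta(j)}
\]
jobs. Lemma \ref{block} will keep such a machine's load small. The main task is to show that these allowances leave room for all jobs. It rests on two inequalities.

\begin{lemma}\label{layer}
If $0\le s<w$, then
\[
\int_{s/e}^w\min\Big\{1,\frac{\min\{eu,w\}-s}{u}\Big\}\,du\ge w-s .
\]
\end{lemma}
\begin{proof}
By scaling, assume $w=1$, and put $d=1-s$. The integrand is non-negative. If $d\le1/e$, it equals $d/u$ on $[1/e,1]$, and this interval contributes $d$.

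If $d>1/e$, then $s/(e-1)<1/e<d$. The integrand equals $1$ on $[s/(e-1),d]$ and $d/u$ on $[d,1]$. So the integral is at least
\[
d+\Big(d\ln\frac1d-\frac{1-d}{e-1}\Big).
\]
The term in parentheses is concave in $d$ and vanishes at $d=1/e$ and $d=1$. It is therefore non-negative between them.
\qed
\end{proof}

\begin{lemma}\label{firstlayer}
If $0\le s\le k$, then
\[
\int_{s/e}^k\min\Big\{1,\,e-1-\frac su\Big\}\,du\ge k-s+\frac{s}{10e}.
\]
\end{lemma}
\begin{proof}
The case $s=0$ is clear. The integrand equals $1-(s/u-(e-2))^+$, so for $s>0$ the integral is at least
\[
k-\frac se-\int_{s/e}^{s/(e-2)}\Big(\frac su-(e-2)\Big)du
=k-s+s\Big(\frac1e+\ln(e-2)\Big).
\]
Finally, $1/e+\ln(e-2)>0.0369>1/(10e)$.
\qed
\end{proof}

We now cut the capacities into layers, where layer $l$ consists of the $l$-th place of every machine that has one. Lemma \ref{layer} handles each layer $l\ge2$. Lemma \ref{firstlayer} shows that the first layer can pay for all the rounding.

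\begin{theorem}\label{cover}
For every $1\le n\le M$,
\[
\sum_{i=1}^k\big(\min\{m_i,\,Y_i(n)-1\}\big)^+\ge n-\frac9{10}.
\]
\end{theorem}
\begin{proof}
For $l\ge2$ let $w_l=|\{i:m_i\ge l\}|$, and for $u>0$ let
\[
\mu(u)=1+\sum_{l\ge2}[u\le w_l].
\]
Thus $\mu=m_i$ on $(i-1,i]$ and $\mu=1$ on $(k,\infty)$. Choose $s\in[0,k)$ with
\begin{equation}\label{defs}
n=\int_s^k\mu=k-s+\sum_{l\ge2}(w_l-s)^+ .
\end{equation}
The block schedule puts $m_p$ jobs on machine $p$. So for every $x\ge s$,
\[
(x-k)^++\sum_{j\le n}\phi_{\beta(j)}(x)
\ge(x-k)^++n-\sum_{p=1}^km_p(1-\phi_p(x))=\int_s^x\mu .
\]
Define $y(u)=\frac1u\int_s^{eu}\mu$ for $u>s/e$, and $y(u)=0$ otherwise. Taking $x=eu$ above gives $Y_i(n)\ge\int_{i-1}^iy$, and hence
\[
\min\{m_i,Y_i(n)-1\}\ge\int_{i-1}^i\min\{\mu(u),y(u)-1\}\,du .
\]
Let $\theta=s/e-\lfloor s/e\rfloor$. Adding these inequalities over $i>\lfloor s/e\rfloor$ shows that the sum in the theorem is at least
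\begin{equation}\label{integral}
-\theta+\int_{s/e}^k\min\{\mu(u),y(u)-1\}\,du .
\end{equation}
For $u>s/e$ we have
\[
y(u)-1=e-1-\frac su+\sum_{l\ge2:\,w_l>s}\frac{\min\{eu,w_l\}-s}{u}.
\]
The minimum of two sums is at least the sum of the termwise minima. So the integrand in \eqref{integral} is at least
\[
\min\Big\{1,e-1-\frac su\Big\}+\sum_{l\ge2:\,w_l>s}\min\Big\{[u\le w_l],\frac{\min\{eu,w_l\}-s}{u}\Big\}.
\]
By Lemmas \ref{layer} and \ref{firstlayer} and by \eqref{defs}, the value of \eqref{integral} is at least $n-\theta+s/(10e)$. As $\theta\le s/e$ and $\theta<1$, this is at least $n-9/10$.
\qed
\end{proof}

\section{An $e$-approximation Algorithm}\label{algorithm}

Call a machine \emph{free} if it holds fewer jobs than its capacity. In the Ordinal Credit Algorithm, $OCA$, every job brings some credit to every machine, and a free machine takes a job by spending one unit of credit. The entries \eqref{matrix} are sums of elementary terms involving $e$ and logarithms, so the first line of Algorithm \ref{oca} takes polynomial time.

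\begin{algorithm}
\caption{$OCA$}\label{oca}
\begin{algorithmic}[1]
\REQUIRE Capacities $m_1\ge\dots\ge m_k$
\ENSURE An ordinal schedule $\sigma$
\STATE Compute rationals $\tilde a_{ip}\ge0$ with $0\le a_{ip}-\tilde a_{ip}\le\frac1{10k(M+1)}$;
\STATE $\gamma_i\gets\tilde a_{i0}$ for every machine $i$;
\FOR{$n=1,\dots,M$}
  \STATE $\gamma_i\gets\gamma_i+\tilde a_{i,\beta(n)}$ for every machine $i$;
  \STATE Choose any free machine $i$ with $\gamma_i\ge1$; \label{choose}
  \STATE $\sigma(n)\gets i$ and $\gamma_i\gets\gamma_i-1$;
\ENDFOR
\RETURN $\sigma$;
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{correct}
The machine required at Line \ref{choose} always exists. The resulting schedule satisfies $c_i(n)\le Y_i(n)$ for all $i$ and $n$.
\end{lemma}
\begin{proof}
Suppose that job $n$ cannot be placed. Then each machine is full or has credit below $1$. That is, $c_i(n-1)=m_i$ or $c_i(n-1)>Y_i(n)-1-\frac1{10k}$. Since also $c_i(n-1)\ge0$, in both cases
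\[
c_i(n-1)>\big(\min\{m_i,Y_i(n)-1\}\big)^+-\frac1{10k}.
\]
Summing over $i$ and using Theorem \ref{cover} gives $n-1>n-1$, a contradiction. The second claim holds because credits never become negative.
\qed
\end{proof}

\begin{theorem}\label{main}
$OCA$ is an ordinal $e$-approximation algorithm for SMCC. More precisely, for all non-increasing lengths and every feasible upper bounding vector $b$, its loads satisfy
\[
\ell_i\le a_{i0}t_1+\sum_{p=1}^ka_{ip}b_p\le e\max\{t_1,b_1,\dots,b_k\}.
\]
\end{theorem}
\begin{proof}
By Lemma \ref{correct} and \eqref{abel}, $\ell_i\le\langle Y_i\rangle=a_{i0}t_1+\sum_ja_{i,\beta(j)}t_j$. Lemma \ref{block} and \eqref{rows} give both inequalities. For the ratio, let $b$ be the load vector of an optimal schedule and use $t_1\le\OPT$.
\qed
\end{proof}

The same schedule is good for other measures of balance. A norm is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. Let $T_r(x)$ be the sum of the $r$ largest coordinates of $x$. By Ky Fan's dominance theorem \cite{Fan}, non-negative vectors with $T_r(x)\le T_r(y)$ for all $r$ satisfy $\|x\|\le\|y\|$ in every symmetric norm.

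\begin{theorem}\label{norms}
For any non-increasing lengths, let $\ell$ be the load vector of $OCA$ and $\ell^*$ that of any schedule. Then $\|\ell\|\le e\|\ell^*\|$ in every symmetric norm.
\end{theorem}
\begin{proof}
Fix a set $S$ of $r$ machines. Put $c_S=\sum_{i\in S}c_i$, $\alpha=\sum_{i\in S}a_{i0}$, $z_p=\sum_{i\in S}a_{ip}$ and $z'_p=\min\{1,z_p\}$. By \eqref{rows}, $\alpha+\sum_pz_p=er$, and $z_{\beta(j)}$ is non-decreasing in $j$.

Given $n$, let $n_0$ be the last $j\le n$ with $z_{\beta(j)}\le1$, or $0$ if there is none. Lemma \ref{correct} gives
\[
c_S(n)\le c_S(n_0)+n-n_0\le\alpha+\sum_{j\le n}z'_{\beta(j)} .
\]
Since $c_S(n)\le n$, the bound on $c_S(n)$ remains true with $\alpha$ replaced by $\min\{n,\alpha\}=\sum_{j\le n}\phi_j(\alpha)$. By \eqref{abel} and Lemma \ref{block},
\[
\sum_{i\in S}\ell_i\le\sum_j\phi_j(\alpha)t_j+\sum_pz'_p\ell^*_p\le\sum_p(z''_p+z'_p)\ell^*_p ,
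\]
where $z''_p$ is the largest $\phi_j(\alpha)$ over the jobs $j$ that the second schedule puts on machine $p$. We have $z''_p\le1$ and $\sum_pz''_p\le\alpha$. So the numbers $(z''_p+z'_p)/e$ lie in $[0,1]$ and sum to at most $r$. It follows that $\sum_{i\in S}\ell_i\le eT_r(\ell^*)$, and the dominance theorem applies.
\qed
\end{proof}

Suppose next that at most $M$ jobs arrive online, with their lengths. An algorithm has \emph{migration factor} $\eta$ if, on the arrival of a job of length $t$, it moves earlier jobs of total length at most $\eta t$. The first part of the next corollary uses the reduction of \cite{ELLMR}.

\begin{corollary}
For every $\varepsilon>0$, online SMCC has an algorithm with ratio $(1+\varepsilon)e$ and migration factor $1+1/\varepsilon$. Without migration, there are capacities for which every deterministic algorithm has ratio at least $k/2$.
\end{corollary}
\begin{proof}
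Round positive lengths up to powers of $1+\varepsilon$, keep the jobs in a list sorted by rounded length, and put the job in position $j$ on machine $\sigma(j)$. Theorem \ref{main} gives the ratio. To insert a job of length $t$ at the end of its length class, shift each shorter class by moving only its first job to the position after its last. The moved length is at most $\sum_{d\ge0}(1+\varepsilon)^{-d}t=(1+1/\varepsilon)t$.

For the second part, take capacities $(2k,1,\dots,1)$ and an algorithm with ratio $\rho$. After $k$ jobs of length $1$, machine $1$ holds at most $\rho$ jobs, so at most $\rho-1$ other machines are free. Now release $k-1$ jobs of length $k$. Then $\OPT=k$, while machine $1$ receives at least $k-\rho$ of the new jobs. Thus $\rho\ge k-\rho$.
\qed
\end{proof}

\section{A Matching Lower Bound}\label{lower}

Let $Q>k$ be a multiple of $k!$, and take the capacities $m_i=Q^{k-i+1}$. For a map $\psi$ from $\{1,\dots,k\}$ to itself with $\psi(p)\ge p$ for all $p$, define the non-increasing lengths
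\begin{equation}\label{hard}
t_j=\sum_{p=1}^k\frac{[j\le m_{\psi(p)}]}{m_{\psi(p)}} .
\end{equation}

\begin{lemma}\label{hardopt}
The lengths \eqref{hard} have $\OPT\le1+k^2/Q$.
\end{lemma}
\begin{proof}
Put $m_{k+1}=0$, $J_r=\{j:m_{r+1}<j\le m_r\}$ and $d_r=|\psi^{-1}(r)|$. A job in $J_r$ has length at most $(d_r+k/Q)/m_r$.

If $d_r>0$, divide $J_r$ among the machines in $\psi^{-1}(r)$, giving each at most $m_r/d_r$ jobs. Note that $m_r/d_r$ is an integer. Each of these machines gets load at most $1+k/Q$. If $d_r=0$, put $J_r$ on machine $1$. This adds at most $k/Q$ to its load and happens at most $k-1$ times.

A machine $p\ge2$ receives at most $m_{\psi(p)}\le m_p$ jobs, and only $m_1$ jobs have been placed in total. So all capacities are respected. The remaining jobs have length zero and fill the remaining places.
\qed
\end{proof}

\begin{theorem}\label{lowerbound}
For every $k$ and $\varepsilon>0$, there are capacities on $k$ identical machines for which every ordinal schedule, deterministic or randomized, has ratio at least
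\[
\frac{eH_k}{e+H_{k-1}}-\varepsilon .
\]
In particular, no ordinal algorithm for SMCC has a constant ratio below $e$.
\end{theorem}
\begin{proof}
Consider a randomized ordinal schedule with ratio $\rho$ for the capacities above. Let
\[
f_{ir}=\frac{\E[c_i(m_r)]}{m_r},\qquad g_{ip}=\max_{p\le r\le k}f_{ir},\qquad g_{i,k+1}=0 .
\]
We have $\sum_if_{ip}=1$, and $f_{ip}\le m_i/m_p\le1/Q$ for $i>p$. Hence
\begin{equation}\label{need}
\sum_{i\le p}g_{ip}\ge\sum_{i\le p}f_{ip}\ge1-k/Q .
\end{equation}
Under the lengths \eqref{hard}, the expected load of machine $i$ is $\sum_pf_{i,\psi(p)}$. For a fixed $i$, choose each $\psi(p)$ to attain the maximum defining $g_{ip}$. By Lemma \ref{hardopt},
\begin{equation}\label{budget}
\sum_{p=1}^kg_{ip}\le\rho(1+k^2/Q).
\end{equation}
Let $\eta_1=1$ and $\eta_i=1/(e(i-1))$ for $i\ge2$. Then $\sum_{p=i}^v1/p\le\eta_iv$ for all $v\ge i$. For $i\ge2$ this holds because the sum is at most $\ln(v/(i-1))$ and $\ln x\le x/e$. As $g_{ip}$ is non-increasing in $p$,
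\[
\sum_{p=i}^k\frac{g_{ip}}p=\sum_{v=i}^k(g_{iv}-g_{i,v+1})\sum_{p=i}^v\frac1p
\le\eta_i\sum_{v=1}^k(g_{iv}-g_{i,v+1})v=\eta_i\sum_{p=1}^kg_{ip}.
\]
Sum over $i$, using \eqref{need} on the left and \eqref{budget} on the right:
\[
(1-k/Q)H_k\le\rho(1+k^2/Q)(1+H_{k-1}/e).
\]
A sufficiently large $Q$ gives the bound, and $eH_k/(e+H_{k-1})\to e$ as $k\to\infty$.
\qed
\end{proof}

These instances also explain why round robin fails. If jobs are dealt cyclically to the free machines, starting with machine $1$, then machine $1$ always holds at least as many jobs as any other. By \eqref{need}, $f_{1p}\ge(1-k/Q)/p$. With $\psi(p)=p$, its load is at least $(1-k/Q)H_k$.

\section{Machines with Different Speeds}\label{speeds}

Now machine $i$ also has a speed $b_i>0$, known to the scheduler, and the makespan is $\max_i\ell_i/b_i$. An ordinal schedule has ratio $\rho$ exactly when it meets the load bounds $\rho b$ whenever some schedule meets the load bounds $b$. In this section the machines need not be sorted by capacity. We first rule out a constant ratio.

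\begin{theorem}\label{speedlower}
For every $k\ge2$, there are speeds and capacities on $k$ machines for which every ordinal schedule, deterministic or randomized, has ratio at least $\frac12\sqrt{H_{k-1}}$.
\end{theorem}
\begin{proof}
For $i<k$, machine $i$ has speed $1/i$ and capacity $1$. Machine $k$ has speed $v=\sqrt{H_{k-1}}$ and capacity $k-1$. Consider an ordinal schedule with ratio $\rho$.

For $n<k$, give the first $n$ jobs length $v/n$ and the others length zero. The first $n$ jobs fit on machine $k$, so $\OPT\le1$. If $d\ge1$ of them go to other machines, one of those machines has speed at most $1/d$, and the makespan is at least $dv/n$. Therefore $\E[c_k(n)]\ge n(1-\rho/v)$.

Now let $t_j=1/j$ for $j<k$ and $t_j=0$ otherwise. Putting job $j$ on machine $j$ for $j<k$ shows that $\OPT\le1$. By \eqref{abel},
\[
\rho v\ge\E[\ell_k]\ge(1-\rho/v)H_{k-1}=v^2-\rho v ,
\]
so $\rho\ge v/2$.
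\qed
\end{proof}

The rest of the section matches this bound up to a constant factor. We divide the jobs into levels and let the machines share each level in proportions fixed in advance. This is in the spirit of oblivious routing with node capacities, where square-root bounds are also known \cite{HKLR}. Put
\[
L=\lceil\log_2(8k)\rceil,\qquad K=8+\lceil6\sqrt L\,\rceil,\qquad R=2K,
\]
and write $b(S)=\sum_{i\in S}b_i$. In the analysis we scale the lengths so that $\OPT=1$.

Let $\tau_1\ge\dots\ge\tau_M$ be the numbers $b_i/l$, for $1\le i\le k$ and $1\le l\le m_i$, in sorted order. If an optimal schedule puts $d$ of the first $n$ jobs on machine $i$, then $b_i/l\ge t_n$ for $l=1,\dots,d$. So at least $n$ of these numbers are at least $t_n$, which means $t_n\le\tau_n$.

The \emph{level} of job $n$ is the integer $h=h(n)$ with $2^{h-1}<\tau_n\le2^h$. It does not depend on the lengths, and $t_n\le2^{h(n)}$. Define
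\[
U_h=\{i:m_i2^h>Rb_i\},\qquad\Gamma_h=\{i\in U_h:2^h\le Rb_i\},\qquad V_h=b(\Gamma_h).
\]
A machine outside $U_h$ can be filled with jobs of level $h$ at load at most $Rb_i$. The machines in $U_h\setminus\Gamma_h$ are called \emph{slow} at level $h$. The \emph{deficit} of job $n$ is
\[
D(n)=\Big(n-\sum_{i\notin U_{h(n)}}m_i\Big)^+ .
\]
For $h=h(n)$, at least $n$ of the numbers $b_i/l$ exceed $2^{h-1}$. A machine outside $U_h$ supplies at most $m_i$ of them, a slow machine supplies none, and a machine in $\Gamma_h$ supplies at most $2^{1-h}b_i$. Hence
\begin{equation}\label{deficit}
D(n)\le2^{1-h}V_h .
\end{equation}

A level is \emph{critical} if one of its jobs has positive deficit. In that case $V_h>0$. For a non-empty set $C$ of critical levels, let $U(C)=\bigcup_{h\in C}U_h$, $\Gamma(C)=\bigcup_{h\in C}\Gamma_h$, and
\begin{align*}
D_C(n)&=\max\{D(n'):n'\le n,\ h(n')\in C\},\\
\kappa(C)&=\min\Big\{b(U(C)),\ b(\Gamma(C))+\frac2R\sum_{h\in C}V_h\Big\},
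\end{align*}
where an empty maximum is $0$. Note that $\kappa(C)\ge V_h$ for $h\in C$. The next lemma says that $\kappa(C)$ bounds the load needed to cover all deficits in $C$.

\begin{lemma}\label{cost}
If $\OPT=1$, then $\langle D_C\rangle\le\kappa(C)$.
\end{lemma}
\begin{proof}
Let $c^*_S(n)$ count the jobs among $1,\dots,n$ that a fixed optimal schedule puts on the machine set $S$. Then $\langle c^*_S\rangle\le b(S)$. For a job $n'$ of level $h$, the capacities force $c^*_{U_h}(n')\ge D(n')$. So $D_C\le c^*_{U(C)}$, which gives the first bound.

If $t_{n'}\ge2^h/R$, none of the first $n'$ jobs fits on a machine that is slow at level $h$, and so $c^*_{\Gamma_h}(n')\ge D(n')$. Let $n_h$ be the first job of level $h$ with length below $2^h/R$, or $M+1$ if there is none. Using \eqref{deficit} for the jobs of level $h$ from $n_h$ on,
\[
D_C(n)\le c^*_{\Gamma(C)}(n)+\sum_{h\in C}2^{1-h}V_h\,[n\ge n_h].
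\]
The function $n\mapsto[n\ge n_h]$ has value $t_{n_h}<2^h/R$ under $\langle\cdot\rangle$. This gives the second bound.
\qed
\end{proof}

\begin{lemma}\label{share}
There are numbers $\lambda_{iC}\ge0$, depending only on the speeds and capacities, such that, with $x_{ih}=\sum_{C\ni h}\lambda_{iC}$,
\begin{align}
\sum_C\lambda_{iC}\,\kappa(C)&\le Kb_i&&\text{for every machine }i,\label{pay}\\
\sum_{i\in\Gamma_h}x_{ih}&\ge1&&\text{for every critical level }h.\label{serve}
\end{align}
For rational speeds, the non-zero $\lambda_{iC}$ can be listed in polynomial time.
\end{lemma}
\begin{proof}
A critical level $h$ has \emph{type I} if its slow machines have total speed at most $b(U_h)/8$, and \emph{type II} otherwise. We satisfy \eqref{serve} for the two types separately and add the solutions.

\smallskip\noindent\emph{Type I.}
Lay intervals $I_i$ of lengths $b_i$ consecutively from $0$, in non-decreasing order of $b_i/m_i$. Each $U_h$ is a prefix of this order. For an integer $g$, let $C_g$ consist of the type I levels with $2^g\le b(U_h)<2^{g+1}$. If $C_g$ is non-empty, then $\kappa(C_g)<2^{g+1}$, and we set
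\[
\lambda_{iC_g}=2^{2-g}\,\big|I_i\cap[2^{g-1},2^g]\big| .
\]
In total, this contributes at most $8b_i$ to the left side of \eqref{pay}. For $h\in C_g$, the intervals of $U_h$ cover $[2^{g-1},2^g]$, and those of the slow machines have total length below $2^{g-2}$. So the intervals of $\Gamma_h$ cover a part of length at least $2^{g-2}$, and \eqref{serve} holds.

\smallskip\noindent\emph{Type II.}
The slow machines at level $h$ have total speed below $k2^h/R$. So at a type II level, every $i\in\Gamma_h$ satisfies $2^h\le Rb_i<8k2^h$. For a fixed $i$, at most $L$ consecutive integers $h$ have this property. Cut the integers into windows of $L$ consecutive values. Each machine then belongs to $\Gamma_h$ for type II levels of at most two windows.

Let $W\ne\emptyset$ be the set of type II levels in one window. Use variables $\lambda_{iC}\ge0$ for $i\in\Gamma(W)$ and $\emptyset\ne C\subseteq W$. Minimize $\rho\ge0$ subject to \eqref{serve} for $h\in W$ and $\sum_C\lambda_{iC}\kappa(C)\le\rho b_i$ for $i\in\Gamma(W)$. This linear program is feasible, and it has polynomial size since $2^L<16k$. There are at most $M$ such windows. As $8+2\cdot3\sqrt L\le K$, it remains to show that the optimum is at most $3\sqrt L$.

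By duality, the optimum equals $w=\sum_{h\in W}w_h$ for some $w_h,\pi_i\ge0$ with $\sum_ib_i\pi_i\le1$ and
\begin{equation}\label{dual}
\sum_{h\in C:\,i\in\Gamma_h}w_h\le\pi_i\,\kappa(C)\qquad(i\in\Gamma(W),\ \emptyset\ne C\subseteq W).
\end{equation}
Group the levels with $w_h>0$ into classes $W_g=\{h:2^g\le w_h/V_h<2^{g+1}\}$. Sums over $g$ below run over the non-empty classes. Taking $C=\{h\}$ in \eqref{dual} gives $w_h/V_h\le2\pi_i$ for $i\in\Gamma_h$. Summing a geometric series, we get $\sum_{g:\,i\in\Gamma(W_g)}2^g\le4\pi_i$. Therefore
\[
\sum_g2^g\kappa(W_g)\le\sum_g2^gb(\Gamma(W_g))+\frac2R\sum_g\sum_{h\in W_g}2^gV_h\le4+\frac{2w}R .
\]
Next take $C=W_g$ in \eqref{dual}, multiply by $b_i$ and sum over $i$. This gives $\sum_{h\in W_g}w_hV_h\le\kappa(W_g)$, and hence $\sum_{h\in W_g}w_h^2\le2^{g+1}\kappa(W_g)$. By the Cauchy--Schwarz inequality and $R\ge12\sqrt L$,
\[
\frac{w^2}L\le\sum_{h\in W}w_h^2\le8+\frac{4w}R\le8+\frac{w}{3\sqrt L}.
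\]
Thus $w\le3\sqrt L$.
\qed
\end{proof}

For a job $n$ of level $h$, define the \emph{quota} of machine $i$ by
\[
q_i(n)=\begin{cases}
m_i&\text{if }i\notin U_h,\\
\lceil x_{ih}D(n)\rceil&\text{if }i\in\Gamma_h,\\
0&\text{if $i$ is slow at level }h.
\end{cases}
\]
The Ordinal Quota Algorithm, $OQA$, is given in Algorithm \ref{oqa}.

\begin{algorithm}
\caption{$OQA$}\label{oqa}
\begin{algorithmic}[1]
\REQUIRE Capacities $m_i$ and speeds $b_i$
\ENSURE An ordinal schedule $\sigma$
\STATE Compute the levels, the deficits and the numbers $x_{ih}$ of Lemma \ref{share};
\FOR{$n=1,\dots,M$}
  \STATE Choose any machine $i$ with $c_i(n-1)<q_i(n)$ and set $\sigma(n)\gets i$;
\ENDFOR
\RETURN $\sigma$;
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{speedupper}
For all speeds and capacities, $OQA$ returns an ordinal schedule with ratio at most $45+30\sqrt{\lceil\log_2(8k)\rceil}$. For rational speeds, it runs in polynomial time.
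\end{theorem}
\begin{proof}
By \eqref{serve} and the definition of $D(n)$, we have $\sum_iq_i(n)\ge n$. So a machine can always be chosen. For $h=h(n)$ and $i\in\Gamma_h$, \eqref{pay} gives $x_{ih}V_h\le Kb_i$. By \eqref{deficit}, $x_{ih}D(n)\le Rb_i/2^h<m_i$. So no quota exceeds the capacity, and the output is a schedule.

Let $\OPT=1$ and fix a machine $i$. Each job $n$ that it receives with $i\notin U_{h(n)}$ has length at most $2^{h(n)}\le Rb_i/m_i$. These jobs contribute at most $Rb_i$ in total.

Let $n_1<\dots<n_d$ be its other jobs, so that $i\in\Gamma_{h(n_l)}$ for every $l$. The first of them has length at most $2^{h(n_1)}\le Rb_i$. Put $F=\sum_C\lambda_{iC}D_C$, a non-negative and non-decreasing function. Since $l-1\le c_i(n_l-1)<q_i(n_l)$, we have
\[
l-1<x_{i,h(n_l)}D(n_l)\le F(n_l).
\]
So for every $n$, at most $F(n)$ of the jobs $n_2,\dots,n_d$ lie among the first $n$ jobs. By \eqref{abel}, Lemma \ref{cost} and \eqref{pay}, their total length is at most $\langle F\rangle\le Kb_i$.

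Altogether $\ell_i\le(2R+K)b_i=5Kb_i\le(45+30\sqrt L)b_i$. The running time follows from Lemma \ref{share}.
\qed
\end{proof}

\section{Conclusion}

We have determined how much is lost in SMCC when only the order of the job lengths is known. On identical machines with arbitrary capacities, the best constant makespan ratio is $e$, and one schedule achieves ratio $e$ for all symmetric norms. With arbitrary speeds as well, the best makespan ratio is $\Theta(\sqrt{\log k})$. Randomization improves neither bound. We have not determined the best ratio for each fixed $k$, or for an individual norm such as the Euclidean norm.

\end{document}
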